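# What Random Consensus Certifies: A Sharp Converse for Nondegenerate Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a converse to random consensus robust PCA (r2pca), which finds a rank-$r$ component by searching for singular $(r+1)\times(r+1)$ blocks. We ask what such blocks imply when no low-rank component is assumed to exist. Consider a matrix over any field whose $r\times r$ minors are nonzero, and suppose that a fraction $\varepsilon$ of its $(r+1)\times(r+1)$ minors vanish. We show that if both dimensions exceed a polynomial in $r$ and $1/\varepsilon$, then a single matrix of rank at most $r$ matches a fraction $(0.99\,\varepsilon)^{1/r}$ of the entries. The standard pivot argument gives only about $\varepsilon$. A larger polynomial brings $0.99$ arbitrarily close to $1$, and both this constant and the exponent are optimal. A variant of r2pca finds the matrix in time linear in the dimensions and polynomial in $r$ and $1/\varepsilon$. The condition on minors can be relaxed to an average one. Under a stronger nondegeneracy condition, the result extends to noisy, bounded real data.

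## 1 Introduction

Robust PCA seeks to write a $d\times n$ data matrix as $M=L+S$, where $L$ has rank $r$ and $S$ is sparse [1]. Pimentel-Alarcón and Nowak [2] approached this problem in the spirit of RANSAC [3]. Their algorithm, r2pca, samples $(r+1)\times(r+1)$ blocks, keeps the singular ones, and assembles $L$ from them. In their model, $L$ and the nonzero entries of $S$ have continuous distributions, so a block is singular exactly when it is uncorrupted.

A user cannot check this model. What the user sees is how often the sampled blocks are singular. That consensus might come from many overlapping and incompatible low-rank patterns, each covering little of the data. This raises the following question.

> *If a random block is singular with probability $\varepsilon$, how much of $M$ must be explained by one rank-$r$ matrix?*

For nondegenerate matrices, we show that the answer is $\varepsilon^{1/r}$. For example, take $r=10$ and a sufficiently large matrix with nonzero $10\times10$ minors. If one block in $1024$ is singular, then almost half of all entries belong to a single rank-$10$ matrix.

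Existing analyses of consensus methods for subspaces run in the opposite direction: they plant a structure and show that sampling finds it [2, 4, 5]. The closest converses come from rank testing [6, 7, 8]. To detect that a fraction $\beta$ of the entries must be changed, those tests read on the order of $r^2/\beta$ entries or more, and they need no nondegeneracy.

For a single $(r+1)\times(r+1)$ block, the best bound we know of is the folklore pivot argument. An invertible $r\times r$ sub-block determines a cross approximation of $M$ [9], and the block is singular exactly when its last entry agrees with this approximation. Hence some rank-$r$ matrix matches a fraction of about $\varepsilon$, which is $0.1\%$ in the example above. We improve this for every $r\ge2$.

The reason for the improvement is that one entry can do the work of an $r\times r$ pivot. Nearly all singular blocks through a typical entry are explained by the same rank-$r$ matrix. Decoding from one accepted sample, through the samples that overlap it, is an idea from direct product testing [10, 11]. We also use Johnson's packing argument [12] and the common-neighborhood idea of Kővári, Sós and Turán [13].

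**Organization of the paper.** Section 2 states the main results, and Section 3 describes the algorithm. Section 4 proves sharpness and discusses the assumption. Section 5 treats noise. The remaining proofs are in Appendices A and B.

## 2 Model and Main Results

Let $M\in\mathbb F^{d\times n}$ be a matrix over any field. Fix $r\ge1$ and $k\ge r+1$. The case $k=r+1$ is the test of r2pca, and larger $k$ appears in its noisy variant.

For tuples $I$ of rows and $J$ of columns, $M_{I,J}$ denotes the corresponding block. Random indices are independent and uniform. A $k\times k$ block is *accepted* if its rank is at most $r$. Let $\operatorname{agr}(L)$ be the fraction of entries on which $L=M$, and define

$$\varepsilon=\mathsf P(\text{a random }k\times k\text{ block is accepted}),\qquad \delta=\max_{\operatorname{rank}L\le r}\operatorname{agr}(L).$$

We must exclude blocks that are singular because of smaller dependencies, such as repeated columns. For an $r$-tuple $\omega$ of rows, let $\gamma(\omega)$ be the largest fraction of the vectors $M_{\omega,j}$, $1\le j\le n$, that lie in one linear hyperplane of $\mathbb F^r$. Define $\gamma(\kappa)$ in the same way for an $r$-tuple $\kappa$ of columns. The *degeneracy* of $M$ is

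$$\gamma=\max\{\mathsf E\,\gamma(\omega),\ \mathsf E\,\gamma(\kappa)\}.$$

Fix an accuracy $0<\eta\le1/30$. Our only assumption is the following.

**A1.** $\quad k\gamma\le(\eta\varepsilon)^{13\ln(1/\eta)}$.

**Theorem 1.** *Let A1 hold. Then*

$$\delta^{k-1}\ \ge\ (1-28\eta)\,\varepsilon .$$

*Moreover, let $T\ge T_0:=\lceil(\eta\varepsilon)^{-3-5\ln(1/\eta)}\rceil$ and $\lambda\in(0,1)$. With probability at least $1-\lambda-28\eta$, Algorithm 1 returns a matrix $\hat L$ of rank at most $r$ with $\operatorname{agr}(\hat L)^{k-1}>\lambda\varepsilon$. It examines an expected $1/\varepsilon$ blocks of size $k$, and at most $(d+n)T$ blocks of size $r+1$.*

In words, when $k=r+1$, an average waiting time of $N$ blocks per consensus certifies that a fraction of about $N^{-1/r}$ of the data lies on one rank-$r$ matrix. There are two simple ways to meet A1.

**Corollary 1.** *Theorem 1 applies in each of the following cases.*

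*(i) Every $r\times r$ minor of $M$ is nonzero, and $\min(d,n)\ge kr^2(\eta\varepsilon)^{-13\ln(1/\eta)}$.*

*(ii) A random $r\times r$ block is singular with probability $\zeta$, where $k\zeta^{1/r}\le(\eta\varepsilon)^{13\ln(1/\eta)}$.*

*Proof.* In case (i), if $\omega$ has no repeated index, a hyperplane contains at most $r-1$ of the vectors $M_{\omega,j}$. So $\mathsf E\gamma(\omega)\le\binom r2/d+(r-1)/n\le r^2/\min(d,n)$. In case (ii), $r$ columns from one hyperplane form a singular block, so $(\mathsf E\gamma(\omega))^r\le\mathsf E[\gamma(\omega)^r]\le\zeta$. The bounds for $\kappa$ are symmetric. ∎

Sampling without replacement cannot increase the acceptance probability, because any tuple can be completed at random to $k$ distinct indices. So these statements remain valid if $\varepsilon$ denotes the fraction of $k\times k$ submatrices of rank at most $r$.

The bound is asymptotically attained whenever $1/\delta$ is an integer.

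**Theorem 2.** *Fix $r$, $k\ge r+1$ and an integer $K\ge2$. There are real matrices with $d,n\to\infty$ and all $r\times r$ minors nonzero, for which $\varepsilon\ge K^{-(k-1)}$ and $\delta\to1/K$.*

## 3 Algorithm

Like r2pca, the algorithm expresses each row as a combination of $r$ reference rows, using a singular block. Outside the random model, different blocks may offer different combinations, and the choices need to be coordinated.

To do this, we fix one entry $(x,y)$, called the *anchor*. Every block used for a row must contain column $y$, and every block used for a column must contain row $x$.

---

**Algorithm 1: Anchored random consensus**

**Input:** data $M$, rank $r$, block size $k$, number of trials $T$.

**PART 1: Choose an anchor.**

1. Draw a row $x$, a column $y$, and $(k-1)$-tuples $I$ of rows and $J$ of columns. Repeat until $M_{(x,I),(y,J)}$ is accepted.
2. Let $\omega$ and $\upsilon$ be the first $r$ indices of $I$ and $J$.
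3. Draw $r$-tuples of columns $\kappa_1,\dots,\kappa_T$ and $r$-tuples of rows $\rho_1,\dots,\rho_T$.

**PART 2: Estimate the rows.** For each row $i$:

4. Put $\alpha_{it}=M_{i,\kappa_t}M_{\omega,\kappa_t}^{-1}$ when the inverse exists. Trial $t$ *passes* if $\alpha_{it}$ is defined and $\alpha_{it}M_{\omega,y}=M_{iy}$.
5. Let row $i$ of $\hat U$ be $\alpha_{it}$ for the first passing $t$, or zero if none passes.

**PART 3: Estimate the columns.** For each column $j$:

6. Put $\beta_{jt}=M_{\rho_t,\upsilon}^{-1}M_{\rho_t,j}$ when the inverse exists. Trial $t$ *passes* if $\beta_{jt}$ is defined and $M_{x,\upsilon}\beta_{jt}=M_{xj}$.
7. Let column $j$ of $\hat V$ be $\beta_{jt}$ for the first passing $t$, or zero if none passes.

**Output:** $\hat L=\hat U M_{\omega,\upsilon}\hat V$, in factored form.

---

Each trial costs $O(r^3)$ field operations.

## 4 More about the Bound and the Assumption

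The extremal example is a union of subspaces.

*Proof of Theorem 2.* Split the columns into $K$ equal groups. Fill group $a$ with $U^a\Theta^a$, where $U^a\in\mathbb R^{d\times r}$ and $\Theta^a\in\mathbb R^{r\times n/K}$ are independent Gaussian matrices. Almost surely, all $r\times r$ minors of $M$ are nonzero. A block whose columns come from one group is accepted, so $\varepsilon\ge K^{1-k}$. Clearly $\delta\ge1/K$.

Now let $L$ have rank at most $r$. Let $f_a(i)$ be the fraction of group $a$ on which row $i$ of $L$ equals $M$.

On any $r+1$ distinct rows, two groups $a\ne b$ almost surely span different hyperplanes. So for any $r$ distinct columns from each of the two groups, at most $r$ rows of $L$ match $M$ on all $2r$ columns. Choosing these columns and the row $i$ at random gives

$$\mathsf E_i\,[f_a(i)^rf_b(i)^r]\le r/d+r^2K/n.$$

Hence $\mathsf E[f_af_b]\to0$, uniformly in $L$. For numbers in $[0,1]$, Bonferroni's inequality gives $\sum_af_a\le1+\sum_{a<b}f_af_b$. Therefore $\operatorname{agr}(L)=K^{-1}\mathsf E\sum_af_a\le1/K+o(1)$. ∎

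**The other extreme.** By two applications of Jensen's inequality, a random block lies inside any given set of entries of density $\delta$ with probability at least $\delta^{k^2}$. Under A1 with $k=r+1$, we thus have

$$\delta^{(r+1)^2}\ \le\ \varepsilon\ \le\ \frac{\delta^{r}}{1-28\eta}.$$

The left side is asymptotically attained by the random values of [2], when each entry is left uncorrupted independently with probability $q$. There $\varepsilon\to q^{(r+1)^2}$ and $\delta\ge q-o(1)$. So both exponents are exact.

**Degeneracy must be small compared with $\varepsilon$.** Take $k=r+1$ and a real $K\times K$ matrix with algebraically independent entries. Repeated indices give $\varepsilon\ge1/K$, while $\gamma\le r^2/K$. The entries of a rank-$r$ matrix have transcendence degree at most $2rK$, so $\delta\le2r/K$.

Repeating every row and column equally often makes this matrix arbitrarily large. It leaves $\varepsilon$ and $\gamma$ unchanged, and also $\delta$, as one sees by choosing a random copy of each row and column. Thus, if we only know that $\gamma\le r^2\varepsilon$, no exponent larger than $1$ is possible.

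## 5 Handling Noise

Let $M$ be real with entries in $[-1,1]$. As in the noisy variant of [2], we now accept a $k\times k$ block when its $(r+1)$th singular value is at most a noise level $\nu$. Let $\varepsilon$ be the probability of this event.

For $0<\tau\le1$, define $\gamma_\tau$ like $\gamma$, but counting the vectors within distance $\tau$ of a hyperplane. We replace A1 with the following condition, whose exponent grows with $r$.

**A1′.** $\quad k\gamma_\tau\le(\eta\varepsilon)^{13r}$.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $M$ have entries in $[-1,1]$, and let A1′ hold. Then some matrix of rank at most $r$ is within $(k/\tau)^C\nu$ of $M$ on at least a fraction $\big((1-28\eta)\varepsilon\big)^{1/(k-1)}$ of the entries.*

The error is linear in the noise level, and its coefficient does not depend on $d$ or $n$.

## 6 Conclusions

For nondegenerate data, consensus at rate $\varepsilon$ certifies a rank-$r$ component on a fraction of about $\varepsilon^{1/r}$ of the entries, and in general no more. The constants in A1 are not optimized and are far from practical. We also do not know whether the condition on $\zeta^{1/r}$ in Corollary 1(ii) can be replaced by one on $\zeta$ itself.

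## A Proof of Theorem 1

We draw a second accepted block through the anchor, unseen by the algorithm, and show that $\hat L$ reproduces it away from the anchor's row and column. The algorithm keeps the first passing trial, so it suffices to consider trials $t\le T_0$.

Write $e=(x,y)$ and $w=(I,J)$. Let $A(e,w)\in\{0,1\}$ indicate that $M_{(x,I),(y,J)}$ is accepted. The *core* of $w$ is the block given by the first $r$ indices of $I$ and $J$. Using uniform averages, put

$$\varphi(e)=\mathsf E_wA(e,w),\qquad\psi(x)=\mathsf E_y\varphi(x,y).$$

Both functions have mean $\varepsilon$.

Let $(e,w)$ be the block chosen in Part 1. Given $e$, draw $w'=(I',J')$ independently and uniformly subject to $A(e,w')=1$. Let $\mathsf P$ be the joint law of $e,w,w'$ and the trials. Let $\mathsf P_0$ be the law under which all these indices are independent and uniform. The density of $\mathsf P$ with respect to $\mathsf P_0$ is

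$$\frac{A(e,w)\,A(e,w')}{\varepsilon\,\varphi(e)},\tag{1}$$

with $0/0=0$. This experiment is symmetric in $w$ and $w'$, and under transposition of $M$.

An *accident* is an event of the form $M_{\sigma,j}\in H$, or the transposed version of one. Here $\sigma$ consists of $r$ of the row variables, $j$ is one of the column variables, and the hyperplane $H$ is determined by the variables other than $j$. When $H$ is undefined, the accident does not occur. By the definition of $\gamma$, each accident has $\mathsf P_0$-probability at most $\gamma$.

For example, a singular core implies one of $r$ accidents: some column lies in a chosen hyperplane containing the other $r-1$.

For a set $F$ of columns, let $|F|$ denote its size divided by $n$. Define

$$F=\{j:A((x,j),w)=1\},\qquad F'=\{j:A((x,j),w')=1\}.$$

Put $u=\eta\varepsilon$ and $\mu=u^{1/r}$.

**Lemma 1.** $\mathsf P(|F|<\mu)\le5\eta$.

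*Proof.* It suffices to show that $\mathsf P_0(A(e,w)=1,\ |F|<\mu)\le5u$. We first discard three events, each of $\mathsf P_0$-probability at most $u$.

- The core is singular. This has probability at most $r\gamma\le u$.
- We have $\gamma(\omega)>u^2/2$. By Markov's inequality, this has probability at most $2\gamma/u^2\le u$.
- The block is accepted and $|F|<u$. This requires $y\in F$, and $F$ does not depend on $y$.

Now fix the $k$ rows, with $\gamma(\omega)\le u^2/2$. An accepted block with invertible core has an $r$-dimensional column space $W\subset\mathbb F^k$, which projects isomorphically onto the coordinates $\omega$. For such a block, $F$ equals

$$F_W=\{j:M_{(x,I),j}\in W\}.$$

The intersection of two different such spaces projects into a hyperplane of $\mathbb F^r$. Hence $|F_W\cap F_{\tilde W}|\le u^2/2$.

Consider the spaces with $|F_W|\ge u$, and let $S$ be the sum of their sizes $|F_W|$. There are at most $S/u$ of them. Applying Cauchy–Schwarz to the sum of their indicator functions gives

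$$S^2\le S+(S/u)^2\,u^2/2,$$

so $S\le2$. A block with column space $W$ has all its $k$ columns in $F_W$. The remaining probability is therefore at most

$$\sum_{u\le|F_W|<\mu}|F_W|^k\le2\mu^{k-1}\le2u.\qquad∎$$

**Lemma 2.** *With $\mathsf P$-probability at least $1-13\eta$, some $\kappa_t$ with $t\le T_0$ lies inside $F\cap F'$.*

*Proof.* The anchor has density $\varphi/\varepsilon$, so $\mathsf P(\varphi(e)<\eta\psi(x))\le\eta$. Outside this event, (1) is at most $\mathbf 1\{y\in F\cap F'\}/(\eta\varepsilon\psi(x))$.

Under $\mathsf P_0$ and given $x$, the sizes $|F|$ and $|F'|$ are independent with mean $\psi(x)$. Averaging over $y$ first, we obtain

$$\mathsf P\big(|F\cap F'|<\eta^2|F||F'|\big)\le\eta+\mathsf E_0\frac{\eta^2|F||F'|}{\eta\varepsilon\psi(x)}=2\eta .$$

Apply Lemma 1 to $F$ and to $F'$. Except with probability $12\eta$, both have size at least $\mu$, and

$$|F\cap F'|\ge\max\{\eta^2\mu^2,\ 2\mu-1\}\ge\mu^c,\qquad c=2+5\ln(1/\eta).$$

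For the last inequality there are two cases. If $\mu\ge2/3$, then $2\mu-1\ge\mu^3$. If $\mu<2/3$, then $\mu^{5\ln(1/\eta)}=\eta^{5\ln(1/\mu)}\le\eta^2$.

Each $\kappa_t$ then lies inside $F\cap F'$ with probability at least $\mu^{cr}=u^c$. Since $T_0\ge u^{-c-1}$, all trials miss with probability at most $e^{-1/u}\le\eta$. ∎

**Lemma 3.** *With $\mathsf P$-probability at least $1-28\eta$, we have $\hat L_{I',J'}=M_{I',J'}$.*

*Proof.* For each $t\le T_0$, consider the rows that can replace $x$ in both blocks:

$$X_t=\{i:\ A((i,j),w)=A((i,j),w')=1\ \text{ for all }j\in\kappa_t\cup\{y\}\}.$$

If $M_{X_t,\kappa_t}$ has rank $r$, use a fixed rule to select $r$ rows $\pi_t\subset X_t$ with $M_{\pi_t,\kappa_t}$ invertible. Put $b_{jt}=M_{\pi_t,\upsilon}^{-1}M_{\pi_t,j}$ when this is defined.

The objects $X_t$, $\pi_t$, $b_{jt}$ and $\beta_{jt}$ do not depend on $x$, and $\alpha_{it}$ does not depend on $y$. So the following are accidents, for $s,t\le T_0$.

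- **(a)** The $2r$ accidents that cover singularity of the two cores.
- **(b)** $M_{X_t,\kappa_t}$ has rank below $r$, and $M_{x,\kappa_t}$ lies in a chosen hyperplane containing its rows. We also include the transposed event for $\rho_t$.
- **(c)** For an index $i$ of $I'$, the vectors $\alpha_{is}$ and $\alpha_{it}$ are defined and different, and $(\alpha_{is}-\alpha_{it})M_{\omega,y}=0$.
- **(d)** For an index $j$ of $J'$, the vectors $\beta_{js}$ and $b_{jt}$ are defined and different, and $M_{x,\upsilon}(\beta_{js}-b_{jt})=0$.

There are at most $2r+2T_0+2(k-1)T_0^2\le4kT_0^2$ of them. By A1 and $\eta\le1/30$,

$$4kT_0^2\gamma\le16\,u^{3\ln(1/\eta)-6}\le u^2.\tag{2}$$

We have $\mathsf P(\varphi(e)<u)\le\eta$, and outside this event (1) is at most $1/(\varepsilon u)$. So the $\mathsf P$-probability of any listed accident is at most $\eta+u^2/(\varepsilon u)=2\eta$.

Assume that none occurs, and that the events of Lemma 2 and of its transpose hold. This has probability at least $1-28\eta$.

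Fix $t$ with $\kappa_t\subset F\cap F'$, and write $\kappa,X,\pi$ for $\kappa_t,X_t,\pi_t$. Since also $y\in F\cap F'$, we have $x\in X$. As (b) does not occur, $\pi$ exists. Consider the two rectangles

$$R=(X\cup I)\times(\kappa\cup\{y\}\cup J),\qquad R'=(X\cup I')\times(\kappa\cup\{y\}\cup J').$$

The rectangle $R$ is covered by accepted blocks that share the invertible core $M_{\omega,\upsilon}$. So $M_{ij}=M_{i,\upsilon}M_{\omega,\upsilon}^{-1}M_{\omega,j}$ on $R$, and $M$ has rank $r$ there. The same holds on $R'$, using the other core. Both rectangles contain the invertible block $M_{\pi,\kappa}$. Therefore

$$M_{ij}=M_{i,\kappa}M_{\pi,\kappa}^{-1}M_{\pi,j}\qquad\text{for all }(i,j)\in R\cup R'.\tag{3}$$

In particular, $M_{\omega,\upsilon}=M_{\omega,\kappa}M_{\pi,\kappa}^{-1}M_{\pi,\upsilon}$. So $M_{\omega,\kappa}$ and $M_{\pi,\upsilon}$ are invertible, and $\alpha_{it}$ and $b_{jt}$ are defined. For $i\in I'$ and $j\in J'$, substituting (3) gives

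$$\begin{aligned}
\alpha_{it}M_{\omega,y}&=M_{i,\kappa}M_{\pi,\kappa}^{-1}M_{\pi,y}=M_{iy},\\
M_{x,\upsilon}b_{jt}&=M_{x,\kappa}M_{\pi,\kappa}^{-1}M_{\pi,j}=M_{xj},\\
\alpha_{it}M_{\omega,\upsilon}b_{jt}&=M_{i,\kappa}M_{\pi,\kappa}^{-1}M_{\pi,j}=M_{ij}.
\end{aligned}\tag{4}$$

By the first identity, trial $t$ passes for row $i$. As (c) does not occur, the first passing trial yields the same vector. So row $i$ of $\hat U$ is $\alpha_{it}$.

The transposed derivation of that first identity shows that some trial $s\le T_0$ passes for column $j$. By the second identity and the absence of (d), every such trial yields $b_{jt}$. So column $j$ of $\hat V$ is $b_{jt}$.

The third identity now says that $\hat L_{ij}=M_{ij}$. ∎

To finish the proof, condition on all the algorithm's randomness. Then $\hat L$ is fixed, and $w'$ is uniform on a set of $\mathsf P_0$-measure $\varphi(e)$.

Under $\mathsf P_0$, the $k-1$ diagonal positions of $I'\times J'$ are independent uniform entries. So the event of Lemma 3 has conditional probability at most $\operatorname{agr}(\hat L)^{k-1}/\varphi(e)$. Since $e$ has density $\varphi/\varepsilon$, we have $\mathsf E[1/\varphi(e)]\le1/\varepsilon$. It follows that

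$$1-28\eta\ \le\ \mathsf E\min\Big\{1,\frac{\operatorname{agr}(\hat L)^{k-1}}{\varphi(e)}\Big\}\ \le\ \mathsf P\big(\operatorname{agr}(\hat L)^{k-1}>\lambda\varepsilon\big)+\lambda .$$

This is the guarantee for the algorithm. Letting $\lambda$ increase to $1-28\eta$ gives $\delta^{k-1}\ge(1-28\eta)\varepsilon$. The block counts follow directly from Algorithm 1. ∎

## B Noisy Variant

Here we prove Theorem 3. Call a quantity *bounded* if its norm is at most $(k/\tau)^{O(1)}$, and write $\approx$ for equality up to $(k/\tau)^{O(1)}\nu$. All these exponents are universal. We may assume $\nu\le(k/\tau)^{-C}$ for a large constant $C$, since otherwise the zero matrix suffices.

Run Algorithm 1 with the noisy acceptance rule and $T=T_0=\lceil u^{-4r-1}\rceil$. A trial now passes if its equation holds within $\nu_1=(k/\tau)^{C_0}\nu$, where $C_0$ is fixed below.

**Overlap.** Acceptance requires $y\in F$, so $\mathsf P(|F|<u)\le\eta$. We use this in place of Lemma 1. The proof of Lemma 2 then gives $|F\cap F'|\ge\eta^2u^2\ge u^4$, except with probability $4\eta$. So Lemma 2 holds with the new $T_0$.

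**Accidents.** An accident now means lying within distance $\tau$ of the hyperplane, which has $\mathsf P_0$-probability at most $\gamma_\tau$. By A1′, $4kT_0^2\gamma_\tau\le16u^{5r-2}\le u^2$, as in (2). In the absence of (a), both cores have inverses of norm at most $\sqrt r/\tau$.

When $M_{X_t,\kappa_t}$ has rank $r$, choose $\pi_t$ to maximize $|\det M_{\pi_t,\kappa_t}|$. By Cramer's rule, every row of $M_{X_t,\kappa_t}$ is a combination of the selected rows with coefficients in $[-1,1]$. If the least singular value of $M_{\pi_t,\kappa_t}$ is at most $\tau/\sqrt r$, all these rows therefore lie within $\tau$ of one hyperplane. We extend (b) to this case, using that hyperplane.

As before, we work on an event of probability at least $1-28\eta$. On it, both cores and $M_{\pi,\kappa}$ have bounded inverses.

**Identities.** Consider an $(r+1)\times(r+1)$ block with entries in $[-1,1]$ and least singular value $\sigma$. Suppose it has an $r\times r$ sub-block $W$ with $\|W^{-1}\|\le\Lambda$, where $\sigma\le1/(2\Lambda)$. If the Schur complement $z$ of $W$ is nonzero, block inversion gives $1/\sigma\le\Lambda+(1+\sqrt r\Lambda)^2/|z|$. So in all cases

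$$|z|\le2\sigma(1+\sqrt r\Lambda)^2.\tag{5}$$

Apply (5) with the cores as $W$. On each of $R$ and $R'$, this shows that $M$ is entrywise $\approx$ a matrix of rank $r$. Every $(r+1)\times(r+1)$ block within either rectangle thus has least singular value $\approx0$. Applying (5) again with $W=M_{\pi,\kappa}$ gives (3) with $\approx$.

In particular, $M_{\omega,\upsilon}\approx M_{\omega,\kappa}M_{\pi,\kappa}^{-1}M_{\pi,\upsilon}$. The left side has a bounded inverse and $\nu$ is small, so the product has a bounded inverse too. Its factors are bounded, so each has a bounded inverse. Hence $\alpha_{it}$ and $b_{jt}$ are bounded, and (4) holds with $\approx$.

These estimates do not involve $C_0$. Choose $C_0$ so that the errors in (4), and in its transpose, are at most $\nu_1$. Then every row in $I'$ and every column in $J'$ has a passing trial.

If trial $s$ passes for row $i$, then $|(\alpha_{is}-\alpha_{it})M_{\omega,y}|\le2\nu_1$. In the absence of (c), this gives $\|\alpha_{is}-\alpha_{it}\|\le2\nu_1/\tau$. In the same way, the absence of (d) gives $\|\beta_{js}-b_{jt}\|\le2\nu_1/\tau$ for every passing column trial.

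The third identity in (4) now yields $\hat L_{I',J'}\approx M_{I',J'}$. The final step of Appendix A applies unchanged, with $\operatorname{agr}$ counting the entries within $(k/\tau)^C\nu$ of $M$. ∎
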